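# A Mutation Threshold at $N^{-1/3}$ for the Entropy Rate of Moran Processes with Many Types and Bounded Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed number of types and a fixed mutation probability, the neutral landscape maximizes the entropy rate of the Moran process in the large population limit. We determine when this remains true if the number of types may grow polynomially with the population size $N$. We consider linear fitness landscapes with payoffs in a fixed interval $[1,R]$, $R>1$, and uniform mutation with probability $\mu=N^{-k}$, $0<k<1$. The neutral landscape maximizes the entropy rate to leading order if and only if $k\le 1/3$. In one direction, every such landscape maintains on average at most $N\mu+N^{2/3}$ types, up to logarithmic factors. In the other, for each $k>1/3$ we construct host–parasite landscapes that maintain more types than the neutral landscape by a power of $N$ and have a larger entropy rate to leading order.

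## 1. Introduction

Mutation supplies a finite population with new types, drift removes them, and selection can either speed up or delay their loss. Harper [7, 8] proposed the entropy rate of the Moran process as a measure of the resulting long-run variation. For $n$ types he gave the bound $\frac{2n-1}{n}\log n$, showed that the neutral landscape attains it as $N\to\infty$ with $n$ and $\mu$ fixed, and asked whether other landscapes do better in finite populations. He also studied the scaling $\mu\approx N^{-k}$, for which the neutral landscape has a transition at $k=1$.

When many types are available, the limit on variation comes from the population size. Neutral diversity is then of order $N\mu$, up to a logarithm [5, 11]. Diffusion calculations for symmetric overdominance give about $\sqrt N$ alleles, again up to logarithms [11, 17]. This suggests that selection starts to outperform neutrality at $k=1/2$. Exact stationary distributions with selection are known for exchangeable or reversible models [1, 13], but a general game is neither. Large random communities have been studied by methods of statistical physics [14, 15], which do not give bounds valid for every landscape.

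We show that the threshold is $k=1/3$. The setting throughout is the Moran process with a linear landscape, payoffs in $[1,R]$ and uniform mutation. For polynomially many types, Theorem 1 bounds the diversity of every landscape by $N\mu+N^{2/3}$, up to logarithms, with no assumption of reversibility or stability. For $k<1/3$ it follows that no landscape exceeds the neutral value $2\log(N\mu)$ of the entropy rate by more than a constant. For $1/3<k<1$, Theorem 2 gives landscapes that exceed this value by a positive multiple of $\log N$. When $1/3<k\le1/2$, these landscapes maintain polynomially more types than both of the classical scales $N\mu$ and $\sqrt N$.

The upper bound combines Maurey's sampling argument [16] with the time change of a birth–death process in a varying environment [9]. The examples use an effect familiar from mean-field theories of random communities: antagonistic interactions act on each type as a delayed self-limitation [14, 15]. We prove a version of this effect for the stochastic process itself.

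## 2. Preliminaries

### 2.1. Fitness Proportionate Selection with Mutation

A state is a vector $a=(a_1,\dots,a_n)$ of nonnegative integers with sum $N$. We allow $n>N$. Write $x=a/N$, and let $K$ be the number of types present. For a game matrix $A$ with positive entries, put
$$f=Ax,\qquad \bar f=x\cdot f,\qquad \varphi_i=x_if_i/\bar f .$$
At each step a parent is chosen according to $\varphi$. With probability $\mu<1/2$ its offspring takes one of the other $n-1$ types, uniformly. The offspring replaces an individual chosen uniformly and independently. A *generation* is $N$ steps.

Put $u=n\mu/(n-1)$ and $\theta=Nu$. The type of the offspring has distribution
$$p_i=(1-u)\varphi_i+u/n .$$
We therefore say that with probability $u$ the offspring is a *mutant*, of uniformly random type.

### 2.2. Stationary Distributions

For $\mu>0$ there is a unique stationary distribution. For the neutral landscape it is Dirichlet-multinomial [8, 10]. Equivalently, the individuals are divided into families by the Ewens distribution with parameter $\theta'=\theta/(1-u)$, and the families receive independent uniform types. Two given individuals are in the same family with probability $1/(1+\theta')$. The expected number of families of size $m$ is [5]
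$$\frac{\theta'}{m}\prod_{j=1}^m\frac{N+1-j}{N+\theta'-j},\tag{1}$$
which is at most $\theta'/m$ if $\theta'\ge1$.

### 2.3. Entropy Rate

Let $T_a$ be the transition distribution at $a$. Its entries are $p_ix_j$ for $i\ne j$, together with $\sum_ip_ix_i$. The entropy rate is the stationary mean $H(P)=\mathbb E\,H(T_a)$ of its Shannon entropy. It is controlled by the share of the population that belongs to rare types.

**Lemma 1.** *Suppose that the payoffs lie in $[1,R]$ and that, in stationarity, $\mathbb E\sum_ix_i\mathbf 1\{a_i<m\}\le\Theta m/N$ for every real $m>0$. Then $H(P)\le2\log\Theta+u\log n+R+2$.*

*Proof.* We have $H(T_a)\le H(x)+H(p)$ and $H(p)\le\log2+H(\varphi)+u\log n$. Gibbs' inequality gives $H(\varphi)\le\sum\varphi_i\log(1/x_i)$. Since $\varphi_i\le Rx_i$,
$$H(x)+H(\varphi)\le2\log\Theta+(R+1)\int_0^\infty\sum_ix_i\mathbf 1\{x_i<e^{-y}/\Theta\}\,dy .$$
By hypothesis the integral has mean at most $1$. ∎

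## 3. Entropy Rates for Many Types

### 3.1. Neutral Selection

We first compute the value against which other landscapes will be compared.

**Proposition 2.** *If $u\le1/2$ and $1\le\theta\le n$, the neutral landscape has $H(P)=2\log(N\mu)+O(1+u\log n)$ and $\mathbb EK=O(N\mu\log N)$.*

*Proof.* The upper bounds follow from (1) and Lemma 1. For the lower bound, $\|p\|_2\le\|x\|_2$, so the squares of the entries of $T_a$ sum to at most $2\|x\|_2^4$. Hence $H(T_a)\ge-\log(2\|x\|_2^4)$. Now apply Jensen's inequality and $\mathbb E\|x\|_2^2\le1/N+1/n+1/\theta\le3/\theta$. ∎

### 3.2. An Upper Bound for All Landscapes

To protect many rare types from drift, selection must respond to each of them separately. Over $T$ generations, however, the cumulative growth rates of all types can be described by about $T^2$ samples from the population. So only about $T^2$ types can be protected individually, while at most $N/T$ are abundant enough to need no protection. The next theorem makes this precise, with $T\approx N^{1/3}$.

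**Theorem 1.** *For each $R\ge1$ there is a constant $C$ with the following property. Let $N,n\ge2$ and $0<\mu<1/2$, let the payoffs lie in $[1,R]$, and put*
$$\Theta=N\mu+N^{2/3}\log^2(nN).$$
*Then in stationarity $\mathbb E\sum_ix_i\mathbf 1\{a_i<m\}\le C\Theta m/N$ for all $m>0$. Moreover*
$$\mathbb EK\le C\Theta\log N,\qquad H(P)\le2\log\Theta+2\mu\log n+C .$$

*Proof.* Constants depend only on $R$, and we may assume that $N$ is large. Run the process for $\tau=NT$ steps, where $T=\lceil N^{1/3}\rceil$. Each type present at time $0$ is an *old lineage*, and each mutant founds a *new lineage*. All other offspring belong to the lineage of their parent. For every type $i$, present or not, put
$$w_i=(1-u)f_i/\bar f\in[0,R],\qquad G_i(t)=\prod_{t'<t}\Big(1+\frac{w_i(t')-1}{N}\Big).$$

*Step 1: short descriptions of the growth factors.* Fix a trajectory. Give the pair $(j,t')$, $t'<\tau$, the mass $(1-u)x_j(t')/(\tau\bar f(t'))$. These masses sum to at most $1$; give the remainder to a null symbol. Draw $b=\lceil(TR)^2\log(2n\tau)\rceil$ independent samples $(j_l,t_l)$ and, omitting the null ones, define
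$$\log\tilde G_i(t)=\frac Tb\sum_lA_{ij_l}\mathbf 1\{t_l<t\}-\frac tN .$$
The mean of this expression is $\log G_i(t)+O(T/N)$. By Hoeffding's inequality it differs from its mean by more than $1$ with probability at most $2e^{-2b/(TR)^2}<1/(n\tau)$. Hence some list of samples satisfies
$$e^{-2}\le\tilde G_i(t)/G_i(t)\le e^2\quad\text{for all }i\tag{2}$$
at all times $t\le\tau$. We say that such a list *matches* the trajectory. A *code* is a list that matches at least one trajectory. The number of codes is at most $(n\tau+1)^b\le e^{C\Theta}$.

*Step 2: a supermartingale for each code.* Fix a code and a number $m\ge1$. For a small constant $\alpha>0$ define the deterministic quantities
$$B_i(t)=\frac m{\tilde G_i(\tau)}+\frac1N\sum_{t\le t'<\tau}\frac1{\tilde G_i(t')},\qquad v_i=\frac1{\tilde G_iB_i},\qquad W_i(t)=\Big(\frac{B_i(\tau)}{B_i(t)}\Big)^{\alpha/60}\le 1 .$$
Since the code matches some trajectory, $\tilde G_i(t)/\tilde G_i(t')\ge e^{-4-R(t'-t)/N}$ for $t'\ge t$. This gives $v_i\le e^4R$. Also $B_i(t+1)=B_i(t)(1-v_i(t)/N)$, so $W_i(t+1)-W_i(t)\ge\alpha W_i(t)v_i(t)/(60N)$. Summing,
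$$\frac1N\sum_{t<\tau}W_i(t)v_i(t)\le\frac{60}\alpha .\tag{3}$$

Consider a lineage of type $i$ and frequency $y$. Dropping the index $i$, put
$$\varepsilon=\frac1{GB},\qquad r=Ny\varepsilon,\qquad\psi(r)=e^{-\alpha r}-e^{-15r}.$$
Note that $0\le\psi(r)\le\min\{1,15re^{-\alpha r}\}$. Suppose that (2) holds at the current time, so that $e^{-2}v\le\varepsilon\le e^2v$. After one step $r$ becomes $r'=(r+\varepsilon\chi)(1+q)$. Here $q=(v+1-w)/N+O(N^{-2})$ is predictable, and the change $\chi$ in the size of the lineage is $1$ with probability $wy(1-y)$ and $-1$ with probability $y(1-wy)$.

Write $F(z)=e^z-1-z$. For $\rho\in\{\alpha,15\}$, expanding in $q$ and using $\varepsilon y=r/N$ gives the conditional expectation
$$\mathbb Ee^{-\rho r'}-e^{-\rho r}=e^{-\rho r}\Big[-\frac{\rho rv}N+wyF(-\rho\varepsilon)+yF(\rho\varepsilon)\Big]+O(N^{-2}).$$
The error is uniform, because every neglected term is $O(N^{-2}(1+r)^2e^{-\rho r})$. For $\rho=15$ the bracket is nonnegative, since $F\ge0$, $F(z)\ge z^2/2$ for $z\ge0$, and $15>2e^2$. For $\rho=\alpha$ small it is at most $-\alpha rv/(2N)$, since $F(z)\le z^2$ for $|z|\le1$. Including the increase of $W$, we obtain
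$$\mathbb E\,\Delta\big(W\psi(r)\big)\le-\frac\alpha{4N}Wrve^{-\alpha r}+O(N^{-2}).\tag{4}$$

Let $\Phi$ be either $\Phi^{\rm old}$ or $\Phi^{\rm new}$, the sum of $W\psi(r)$ over the old or the new lineages. At most $N$ lineages are alive. A new mutant of type $i$ contributes at most $CW_iv_i$, so mutation adds at most $Cd_t$ in expectation, where $d_t=\frac un\sum_iW_iv_i$.

Apart from a predictable term, $\Delta\Phi$ is a sum $\xi$ of at most two terms, one for the birth and one for the death. Each is bounded in size by $1$ and by $CWve^{-\alpha r}$ for the lineage concerned. Therefore
$$\mathbb E\xi^2\le\frac CN\sum Wrve^{-\alpha r}+Cd_t .$$
For a small constant $\gamma>0$, the negative terms in (4) absorb this sum, and
$$\log\mathbb Ee^{\gamma\Delta\Phi}\le\gamma\,\mathbb E\Delta\Phi+\gamma^2\mathbb E\xi^2\le C(d_t+1/N).$$
By (3), $\sum_td_t\le C\theta$. Stopping when (2) first fails, we get, for each $t<\tau$,
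$$\mathbb E\big[e^{\gamma(\Phi(\tau)-\Phi(t))};\ \text{the code matches}\big]\le e^{C(\theta+T)}.\tag{5}$$

*Step 3: counting lineages.* Now choose a matching code for each trajectory, and evaluate $\Phi$ at that code. Summing (5) over all codes and all $t$, and applying Jensen's inequality, gives
$$\mathbb E\max_{t<\tau}\big(\Phi(\tau)-\Phi(t)\big)\le C\Theta .$$
We have $\Phi^{\rm new}(0)=0$. For the old lineages, let $m_0>0$. At any time at most $N/m_0$ of them have more than $m_0$ members, and each of the others contributes at most $Cm_0Wv$. By (3),
$$\frac1\tau\sum_{t<\tau}\Phi^{\rm old}(t)\le\frac N{m_0}+\frac{Cm_0}TK(0).$$

Let $K_m$ be the number of lineages with size in $[m,2m)$ at time $\tau$. Each of them has $W=1$ and $r\in[e^{-2},2e^2]$, so $K_m\le C(\Phi^{\rm old}(\tau)+\Phi^{\rm new}(\tau))$. For the stationary process it follows that
$$\mathbb EK_m\le C_1\Big(\Theta+\frac N{m_0}+\frac{m_0}T\mathbb EK\Big).\tag{6}$$
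Take $m_0=T/(6C_1\log N)$, so that $N/m_0\le C\Theta$. Sum (6) over the at most $3\log N$ powers of two $m\le N$. This gives $\mathbb EK\le C\Theta\log N+\frac12\mathbb EK$, which is the bound on $\mathbb EK$.

Substituting back in (6) gives $\mathbb EK_m\le C\Theta$. A type with fewer than $m$ members is a union of lineages with fewer than $m$ members. Summing $2m'K_{m'}/N$ over the powers of two $m'<m$ therefore proves the first assertion. Lemma 1 gives the last. ∎

## 4. Examples and Applications

### 4.1. A Host–Parasite Landscape

Theorem 1 leaves room for selection to outperform neutrality when $N\mu$ is smaller than $N^{2/3}$ by a power of $N$. We now show that it does.

**Theorem 2.** *Let $R>1$, $1/3<k<1$, $\mu=N^{-k}$ and $\delta=\min\{(3k-1)/64,\ (1-k)/16\}$. For every large $N$ there is a game with at most $3N^{20}$ types and payoffs in $[1,R]$ whose stationary process satisfies*
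$$H(P)\ge2\log(N\mu)+\frac\delta{10}\log N,\qquad\mathbb EK\ge\frac{N^{1-k+\delta}}{100}.$$

The types are $N^{20}$ *hosts* $i$, $N^{20}$ *parasites* $g$, and two sets of $\lceil2N^{17}/\mu\rceil$ *switches*, called *on* and *off*. An offspring is a mutant host with probability $u_H\sim u/2$, and a mutant parasite with the same probability. It is a mutant switch of a given kind with probability $\nu\sim N^{-3}$.

Fix $\sigma=\delta/200$ and $0<\kappa\le1/10$ with $(1+\kappa)/(1-\kappa)\le R$. Put
$$L=N^\delta,\qquad s=L^{-6}\theta^{-1/2},\qquad\lambda=L^{-7},\qquad\beta=L^{-1}.$$
The choice of $\delta$ gives $\theta^{3/2}/N\le2L^{-32}$ and
$$\theta\ge L^{16},\qquad\frac us\le2L^{-26},\qquad\frac1{Ns^3}\le2L^{-14},\qquad\frac{\beta\lambda}{s^2}=L^4\theta.\tag{7}$$
For signs $h_{gi}=\pm1$, define the fitnesses
$$f_i=1-\beta\sum_gh_{gi}x_g,\qquad f_g=1-s-\frac\kappa{10}x_{\rm off}+\lambda\sum_ih_{gi}x_i,\qquad f_{\rm sw}=1+\kappa(\sigma-x_{\rm sw}).$$
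Here $x_{\rm on}$ and $x_{\rm off}$ are the total frequencies of the two kinds of switch, and $x_{\rm sw}$ is their sum. For large $N$ this is a linear landscape with payoffs in $[1-\kappa,1+\kappa]$. Dividing by $1-\kappa$ puts the payoffs in $[1,R]$ and does not change the process.

Parasite types are short-lived. Those that harm an abundant host last slightly longer, so each host limits itself. The switches occasionally suppress the parasites, which resets the population from any state.

**Conventions.** Time is now measured in generations, and $\ell=\log^2N$. The *drift* and *variance rate* of an adapted process $U$ are $N$ times the conditional means of $\Delta U$ and $(\Delta U)^2$ over one step. Constants $c,C>0$ may depend on $k$ and $R$.

An event is *negligible* if its probability is smaller than every power of $N$. We discard polynomially many negligible events without comment. By Markov's inequality their conditional probabilities, given any $\sigma$-field, are also smaller than every power of $N$ outside a negligible event. We write $U\prec b$, or $U=O_\prec(b)$, if $\{|U|>N^\epsilon b\}$ is negligible for each $\epsilon>0$. By Freedman's inequality [6], a martingale started at $0$, with jumps at most $J$ and total conditional variance at most $V$, is $O_\prec(\sqrt V+J)$.

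**Lemma 3.** *Let $U$ be adapted on a time interval, and let $0\le\gamma\le1$. Suppose that the length of the interval, $|U|$, $|b|$ and $1/J$ are bounded by a fixed power of $N$. Consider the event that, throughout the interval, all possible jumps of $U$ have size at most $J$ and*
$$\text{drift}\le-\gamma(U-b)-(\text{variance rate})/J\qquad\text{whenever }U>b .$$
*On this event, apart from a negligible part, $U$ does not stay above $b+J$ for the first $\ell/\gamma$ generations. Once it has been at most $b+J$, it stays below $b+\ell J$.*

*Proof.* Stop the process when the hypotheses first fail. Until $U\le b+J$, the process $e^{\gamma t}(U-b)$ is a nonnegative supermartingale, and Markov's inequality gives the first claim. While $U>b$, the process $e^{U/J}$ is a supermartingale, because $e^z\le1+z+z^2$ for $|z|\le1$. So each of the polynomially many excursions above $b$ reaches $b+\ell J$ with probability at most $e^{1-\ell}$. ∎

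*Proof of Theorem 2.* Fix an arbitrary initial state, and fix arbitrarily all signs that involve a type present in it. Let the other signs be independent and uniform. Run the process for $N^4$ generations.

Sample in advance the types of the successive mutant hosts and parasites. With probability $1-O(N^{-10})$ they are all distinct and initially absent, and we condition on such a list. Let $\mathcal F_t$ be the history of births, deaths and mutations. Let $\mathcal G_t$ contain, in addition, all the signs. Drifts refer to $\mathcal G_t$ unless stated otherwise. All estimates are uniform in the choices just fixed.

Let $X$ be the total frequency of hosts. For each host or parasite $j$ put $z_j=x_j/X$, and let
$$Z=\sum_gz_g,\qquad Q=\sum_iz_i^2 .$$
Suppose that $X\ge1/2$. In either filtration, write the conditional probability of a birth to a living host or parasite $j$ as $x_jw_j$. Expanding the quotient shows that $z_j$ has jumps $O(1/N)$, variance rate $O(z_j/N)$ and drift
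$$z_j\Big(w_j-\sum_iz_iw_i-\frac{u_H}X+O(1/N)\Big).\tag{8}$$

*Step 1: the switches.* When $x_{\rm sw}\le3\sigma/4$, switches have a fitness advantage of at least $c$ over all other types. Their number then has a fixed upward bias and, when positive, jumps at rate at least $c$. Mutant switches arrive at a rate of order $N^{-2}$. So in any $N^2$ generations $x_{\rm sw}$ reaches $3\sigma/4$ with probability at least $c$. When $x_{\rm sw}\ge3\sigma/2$, its drift is at most $-c(1-x_{\rm sw}+u)$ and its variance rate is $O((1-x_{\rm sw}+u)/N)$. Lemma 3, applied to $\pm x_{\rm sw}$ with $J=C/N$, shows that $x_{\rm sw}\in[\sigma/2,2\sigma]$ from time $N^3$ on.

All switches have equal fitness. Hence $y=x_{\rm on}/x_{\rm sw}$ has drift $\omega_t(1-2y)$, where $\nu/(3\sigma)\le\omega_t\le3\nu/\sigma$. Also $y(1-y)$ has drift at most $C\nu-cy(1-y)/N$. Given the past at a time $t\ge N^3$, it follows that at time $t+N^3$ both $y$ and $1-y$ have mean at least $0.099$, while $y(1-y)$ has mean $O(N^{-2})$. Thus $0<y<1$ has probability $O(1/N)$. A switch mutation in the next $N$ generations also has probability $O(1/N)$.

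So with conditional probability at least $1/11$ all switches are off throughout those $N$ generations, and the same holds for on. We conclude that an *off period* of length $N$ occurs before time $N^4/2$. We also conclude that the last $N$ generations are an *on period* with probability at least $1/11-o(1)$.

*Step 2: an off period resets the population.* Call a time *tame* if $x_{\rm sw}\in[\sigma/2,2\sigma]$, no initial host or parasite type is alive, every living parasite type is at most $\ell^2/s$ generations old, and
$$\max_gz_g\le\frac{\ell^2}{Ns},\qquad Z\le\frac{\ell^2u}s,\qquad\max_iz_i\le\frac{\ell^2}\theta.\tag{9}$$
Tameness is determined by $\mathcal F_t$, and it implies $X\ge1-3\sigma$. Consider the following conditions, each in either filtration.

- **(A)** Every living parasite has $\operatorname{drift}(z_g)\le-sz_g/2$.
- **(B)** Every living host has $\operatorname{drift}(z_i)=z_i[\Gamma(Q-z_i)-u_i]$, where $\Gamma\ge0$ does not depend on $i$ and $u/3\le u_i\le2u$.

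If (A), (B) and $X\ge1/2$ hold for $N/10$ generations, then the age bound and (9) hold at the end of that time. Indeed, the age bound follows from the supermartingale $e^{st/2}z_g$, since a living type has $z_g\ge1/N$. The bounds on $z_g$ and $Z$ follow from Lemma 3 with $\gamma=cs$ and $J=C/(Ns)$, taking $b=0$ and $b=Cu/s$ respectively. Since $\sum z_i^3\ge Q^2$, the drift of $Q$ is at most $-2uQ/3+C/N$, and its variance rate is $O(Q/N)$. Lemma 3 with $\gamma=cu$ and $b=J=C/\theta$ gives $Q\le C\ell/\theta$ after $o(N)$ generations. Applying it next to $z_i$, with $b=C\ell/\theta$, gives the last bound in (9).

In an off period, every parasite is less fit than every host by at least $c$. The share of parasites among the non-switches has variance rate $O(1/N)$, and has drift at most $-cu$ whenever it exceeds $1/8$. By Lemma 3, $X\ge1/2$ after $o(N)$ generations. Then (A) holds with a constant in place of $s$, and Lemma 3 gives $Z\le Cu$. Hence $f_i=1+o(u)$, and (B) holds with $\Gamma=0$. The initial hosts and parasites now die out, because $e^{ut/3}z_j$ is a supermartingale. So the second half of the off period is tame.

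Steps 3 and 4 concern a time $t$ such that all of $[t-\ell^3/s,t]$ is tame, and their estimates are restricted to that event. Each estimate uses the preceding ones over $O(\ell^2/s)$ earlier generations.

*Step 3: what the history reveals about a sign.* Let $g$ and $i$ be a living parasite and a living host. Let $S_{gi}$ be the conditional mean of $h_{gi}$ given $\mathcal F_t$ and all other signs. By Bayes' formula,
$$S_{gi}=\tanh\big(-\tfrac12h_{gi}\log\Lambda\big),$$
where $\Lambda$ is the factor by which the likelihood of the history changes when $h_{gi}$ is reversed.

Reversal multiplies each $f_j$ by $1+d_j$, where $d_g=-2\lambda h_{gi}x_i/f_g$, $d_i=2\beta h_{gi}x_g/f_i$, and the other $d_j$ vanish. A step without mutation, with offspring of type $I$, contributes the factor $(1+d_I)/(1+\bar d)$ to $\Lambda$, where $\bar d=\sum_j\varphi_jd_j$. Mutation steps contribute $1$, as do all steps before $g$ appears. Let $e_j=\mathbf 1\{I=j\}-\varphi_j$ at steps without mutation, and $e_j=0$ otherwise. These are martingale differences, and
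$$-\tfrac12h_{gi}\log\Lambda=\lambda\sum\frac{x_ie_g}{f_g}-\beta\sum\frac{x_ge_i}{f_i}+O\Big(\sum(d_I^2+\bar d^{\,2})\Big).\tag{10}$$

The sums run over $O_\prec(N/s)$ steps. By (9), these contain $O_\prec(s^{-2})$ births of type $g$ and $O_\prec(N/(\theta s))$ of type $i$. By Freedman's inequality and (7), the three terms on the right of (10) are respectively
$$O_\prec\Big(\frac\lambda{\theta s}\Big)=O_\prec(L^{-1}\theta^{-1/2}),\qquad O_\prec\big((N\theta s^3)^{-1/2}\big)=O_\prec(L^{-7}\theta^{-1/2}),\qquad O_\prec(\theta^{-1}).$$
In particular $S_{gi}\prec\theta^{-1/2}$.

It follows that for $\mathcal F_t$-measurable weights $b_{gi}$ on the living pairs,
$$\sum b_{gi}h_{gi}\prec\|b\|_2+\theta^{-1/2}\|b\|_1.\tag{11}$$
The argument is in the manner of Chatterjee [2]. Scale the right side to be $1$, and set $b=0$ off the tameness event. Let $V$ be the left side and $V_{gi}=V-b_{gi}h_{gi}$. For an integer $q\ge1$,
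$$\begin{aligned}\mathbb EV^{2q}&=\mathbb E\sum b_{gi}h_{gi}\big(V^{2q-1}-V_{gi}^{2q-1}\big)+\mathbb E\sum b_{gi}S_{gi}V_{gi}^{2q-1}\\&\le2q\,\mathbb E(|V|+1)^{2q-2}+\mathbb E\Big[\sum|b_{gi}S_{gi}|\,(|V|+1)^{2q-1}\Big].\end{aligned}$$
The sum $\sum|b_{gi}S_{gi}|$ is $O_\prec(1)$ and is always at most $\sqrt\theta$. Hölder's inequality gives $\mathbb EV^{2q}\le N^{o(1)}$ for each $q$, which proves (11).

Put $s_t=s+\kappa x_{\rm off}/10$. By (9) and (11),
$$f_g=1-s_t+O_\prec(s/L),\qquad f_i=1+O_\prec(uL^6).$$
With (7) and (8) this gives
$$\operatorname{drift}(z_g)=z_g\big(-\gamma_t+O_\prec(s/L)\big),\qquad\gamma_t=(1-u)s_t/\bar f.\tag{12}$$
Here $\gamma_t\ge0.8s$, so (A) holds. In an on period we also have $\gamma_t\le2s$.

Over $\ell^2/s$ generations, the drift of $z_i$ changes it by $O_\prec(uL^6/(\theta s))$, and its martingale part changes it by $O_\prec((\theta Ns)^{-1/2})$. Both are $O_\prec(L^{-7}/\theta)$, as is the jump when $i$ first appears. In the first sum of (10), write $x_i=Xz_i$ and replace $z_i$ by its value at time $t-\ell^2/s$, bounding the error by Freedman's inequality. Then replace that value by the current one. We obtain
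$$S_{gi}=\lambda z_iM_g+O_\prec(L^{-7}\theta^{-1/2}),\qquad M_g=\sum\frac{Xe_g}{f_g}\prec\frac1s.\tag{13}$$
The martingale $M_g$ starts at $0$ when $g$ appears, and it does not depend on $i$.

*Step 4: the hosts limit themselves.* Let $D=\sum_gz_gM_g$. A birth of type $g$ raises the conditional mean of $\Delta z_g$ by $(1+o(1))/(NX)$. Hence
$$N\,\mathbb E[\Delta z_g\Delta M_g\mid\mathcal G_t]=(1+o(1))\,x_g/\bar f\ge z_g/2 .$$
With (12) and (13) this gives
$$\operatorname{drift}(D)\ge-\gamma_tD+Z/3 .$$
A step involves a living parasite type with probability $O(Z)$, and then $\Delta D\prec1/(Ns)$. At other steps $\Delta D\prec Z/(Ns)$. So $D$ has variance rate $O_\prec(Z/(Ns^2))$. Lemma 3 for $-D$, with $b=0$, $\gamma=s/2$ and $J=L/(Ns^2)$, yields
$$D\ge-L^2/(Ns^2).\tag{14}$$
In an on period the drift of $Z$ is at least $u/3-3sZ$, so Lemma 3 for $-Z$ gives $Z\ge u/(21s)$. We may then apply the lemma to $-D$ with $b=-cu/s^2$, for small $c$. Since $\theta\ge L^{16}$, this shows that after the first $\ell^3/s$ generations of an on period
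$$D\ge cu/s^2.\tag{15}$$

Now pass to the filtration $\mathcal F_t$, in which $w_i=(1-u)\mathbb E[f_i/\bar f\mid\mathcal F_t]$. Reversing $h_{gi}$ changes $1/\bar f$ by $O(x_gx_i)$. Therefore
$$\mathbb E[h_{gi}/\bar f\mid\mathcal F_t]=\mathbb E[S_{gi}/\bar f\mid\mathcal F_t]+O(x_gx_i).$$
All our variables are polynomially bounded, so (13)–(15) pass to conditional expectations. Multiply by $\beta x_g$ and sum over $g$, using $Z\theta^{-1/2}\prec uL^6$. The result is
$$w_i=w_0-\Gamma'z_i+O_\prec(uL^{-2}),\qquad\Gamma'=(1-u)\beta\lambda X\,\mathbb E[D/\bar f\mid\mathcal F_t],$$
where $w_0$ does not depend on $i$. By (7) and (14), $\Gamma'\ge-2L^6u$. Replacing $\Gamma'$ by $\Gamma=\max\{\Gamma',0\}$ therefore changes $w_i$ by $o(u)$. By (8), condition (B) holds in the filtration $\mathcal F_t$. When (15) applies, we also have
$$\Gamma\ge cL^4\theta u.\tag{16}$$

Thus $N/5$ tame generations imply (A) and (B) on the last $N/10$ of them, and Step 2 shows that the next time is tame as well. By induction, all times from the middle of the off period to $N^4$ are tame.

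*Step 5: self-limitation raises diversity.* Suppose that all switches are on at time $N^4-N$. We work in the filtration $\mathcal F_t$ and stop at the first switch mutation, which occurs before time $N^4$ with probability $O(1/N)$. Then (16) holds during the last $3N/4$ generations.

Put $\eta=1/(\theta L^{3/2})$, so that $1/(N\eta)=uL^{3/2}\to0$. Let $\psi(y)$ be either $1-e^{-y}$ or $\log(1+y)$. In both cases $\psi(0)=0$, $\psi'(0)=1$ and $|\psi''|\le\psi'$. Taylor's formula and (B) give
$$\operatorname{drift}\sum_i\psi(z_i/\eta)\ge\sum_i\frac{z_i}\eta\psi'(z_i/\eta)\big[\Gamma(Q-z_i)-CuL^{3/2}\big]+\frac{cu}\eta,\tag{17}$$
where the last term comes from new mutants.

First take $\Psi=\sum_i(1-e^{-z_i/\eta})$, and suppose that $\Psi\le\theta L$. At most $2\theta L$ hosts have $z_i\ge\eta$, and the remaining $z_i$ sum to at most $2\eta\Psi=o(1)$. Hence $Q\ge1/(3\theta L)$. By (16), the terms of (17) with $z_i\le Q/2$ are nonnegative. The others have $z_i/\eta\ge\sqrt L/6$ and are smaller than every power of $N$. So the drift of $\Psi$ is at least $cu\theta L^{3/2}$. Its jumps are $O(1/(N\eta))$, so its variance rate is $O(u\theta L^3)$. Lemma 3 for $-\Psi$, with $b=-\theta L$, $\gamma=u$ and $J=CL^{3/2}$, shows that $\Psi\ge\theta L/2$ during the last $N/2$ generations.

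Next take $\Psi'=\sum_i\log(1+z_i/\eta)$, which lies in $[0,1/\eta]$. Let $\Omega=\sum_iz_i/(z_i+\eta)$, so that $\Psi/2\le\Omega\le1/\eta$. Since $\sum_iz_i(Q-z_i)=0$,
$$\sum_i\frac{z_i(Q-z_i)}{z_i+\eta}=\sum_i\frac{z_i(Q-z_i)^2}{(z_i+\eta)(Q+\eta)}\ge0 .$$
The left side is also at least $\Omega Q-1$. During the last $N/2$ generations, (17) therefore gives
$$\operatorname{drift}(\Psi')\ge cL^4\theta u\,\mathbf 1\{Q\ge8/(\theta L)\}-CL^3\theta u .$$
Sum over these generations and use $0\le\Psi'\le1/\eta$. The expected fraction of them in which $Q\ge8/(\theta L)$ is $O(1/L)$.

*Step 6: the stationary distribution.* Choose a uniform time in the last $N/2$ generations. It is tame, so $Q\le\ell^2/\theta$. By Steps 1 and 5, $Q<8/(\theta L)$ with probability at least $1/11-o(1)$. Since $K\ge1/Q$,
$$\mathbb E\log(1/Q)\ge\log\theta+\frac\delta{12}\log N,\qquad\mathbb EK\ge\frac{\theta L}{96}.\tag{18}$$

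At a tame time the offspring is a nonmutant host with probability at least $1-3\sigma$. Given this, it has type $i$ with probability at most $2z_i$. So $H(p)$ and $H(x)$ are both at least $(1-3\sigma)\log(1/(4Q))$. The offspring and the individual it replaces have the same type with probability at most $2\sigma$. Merging these outcomes loses at most $2\sigma\log N$ of entropy. As $Q\ge1/N$,
$$H(T_a)\ge2\log(1/Q)-8\sigma\log N-3 .$$
By (18) and $\sigma=\delta/200$, the mean of $H(T_a)$ at our random time is at least $2\log\theta+\frac\delta9\log N$. Removing the conditioning on distinct mutants changes this mean, and that of $K$, by $o(1)$.

It remains to choose one array of signs that works for all initial states. For a fixed initial state, regard the two means as functions of the at most $N^{40}$ random signs. A sign $h_{gi}$ matters only if both $g$ and $i$ arise by mutation within $N^5$ steps, which has probability at most $N^{-30}$. Reversing it therefore changes either mean by at most $N^{-29}$.

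McDiarmid's inequality [12] bounds the probability of a downward deviation $y$ by $\exp(-2y^2/\sum c_j^2)$, where $c_j$ bounds the effect of the $j$th independent variable. So each mean falls more than $1$ below its average with probability at most $e^{-2N^{18}}$. This holds for every value of the signs that we fixed, and hence also when all signs are random.

There are at most $n^N=e^{O(N\log N)}$ initial states. So some array of signs satisfies both lower bounds, with a loss of at most $1+o(1)$, from every initial state. Averaging over the stationary distribution of that game proves the theorem. ∎

### 4.2. Application: Population Size and Mutation Rate

Fix $R>1$ and $d\ge21$, and let $\mu=N^{-k}$ with $0<k<1$. Let $H^*_N$ be the supremum of the entropy rate over all games with at most $N^d$ types and payoffs in $[1,R]$. Let $H^0_N$ be the entropy rate of the neutral landscape on any number of types between $N$ and $N^d$.

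**Corollary 4.** *We have $H^0_N=2(1-k)\log N+O(1)$, and $H^*_N/H^0_N\to1$ if and only if $k\le1/3$. More precisely:*

1. *If $k<1/3$, then $H^*_N-H^0_N=O(1)$.*
2. *If $k=1/3$, then $H^*_N-H^0_N=O(\log\log N)$.*
3. *If $k>1/3$, then for large $N$, with $\delta$ as in Theorem 2,*
$$\Big(2-2k+\frac\delta{10}\Big)\log N\le H^*_N\le\frac43\log N+O(\log\log N).$$

*Proof.* Since $\mu\log n\to0$, this follows from Proposition 2 and Theorems 1 and 2. ∎

## 5. Discussion

The product $N\mu$ governs how much variation mutation maintains against drift. For bounded linear landscapes with uniform mutation and polynomially many types, a second product, $N\mu^3$, governs whether selection can maintain substantially more. When it grows as a power of $N$, no such landscape improves on the neutral entropy rate by more than a constant, whether its dynamics are stable, cyclic or chaotic. When it decays as a power of $N$, with $k<1$, mutants that are individually deleterious and short-lived can together protect a much larger community.

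The two proofs reach the same scale for different reasons. In Theorem 1, a span of $T=N^{1/3}$ generations balances the $T^2$ types that selection can track against the $N/T$ types that survive unaided. In Theorem 2, a parasite must live for more than $\sqrt{N\mu}$ generations to respond to the hosts. It must also live for fewer than $N^{1/3}$ generations for its own effect on them to stay below the level of drift.

We have not determined the leading constant of $H^*_N$ for $k>1/3$, and the exponent $\delta$ is not optimized. Our examples have many more possible types than individuals, and we do not know whether the threshold is the same under the restriction $n<N$. Unbounded payoff ratios, nonlinear incentives and parent-dependent mutation are not covered.

### Methods

All results are analytic. The standard entropy inequalities used above can be found in [3], and background on the neutral Moran model in [4].

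## References

1. D. Braha and M. A. M. de Aguiar, Selection mechanisms, stationary distributions, and reversibility in multiallelic Moran models, arXiv:2607.06732 (2026).
2. S. Chatterjee, Stein's method for concentration inequalities, *Probab. Theory Related Fields* 138 (2007), 305–321.
3. T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.
4. W. J. Ewens, *Mathematical Population Genetics I*, 2nd ed., Springer, 2004.
5. W. J. Ewens, The sampling theory of selectively neutral alleles, *Theor. Popul. Biol.* 3 (1972), 87–112.
6. D. A. Freedman, On tail probabilities for martingales, *Ann. Probab.* 3 (1975), 100–118.
7. M. Harper, The inherent randomness of evolving populations, arXiv:1303.1890 (2013).
8. M. Harper, Entropy rates of the multidimensional Moran processes and generalizations, arXiv:1401.2713 (2014).
9. D. G. Kendall, On the generalized "birth-and-death" process, *Ann. Math. Statist.* 19 (1948), 1–15.
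10. K. Khare and H. Zhou, Rates of convergence of some multivariate Markov chains with polynomial eigenfunctions, *Ann. Appl. Probab.* 19 (2009), 737–777.
11. M. Kimura and J. F. Crow, The number of alleles that can be maintained in a finite population, *Genetics* 49 (1964), 725–738.
12. C. McDiarmid, On the method of bounded differences, in *Surveys in Combinatorics*, Cambridge University Press, 1989, 148–188.
13. C. A. Muirhead and J. Wakeley, Modeling multiallelic selection using a Moran model, *Genetics* 182 (2009), 1141–1157.
14. M. Opper and S. Diederich, Phase transition and 1/f noise in a game dynamical model, *Phys. Rev. Lett.* 69 (1992), 1616–1619.
15. M. T. Pearce, A. Agarwala and D. S. Fisher, Stabilization of extensive fine-scale diversity by ecologically driven spatiotemporal chaos, *Proc. Natl. Acad. Sci. USA* 117 (2020), 14572–14583.
16. G. Pisier, Remarques sur un résultat non publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle* 1980–1981, exposé 5.
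17. N. Takahata, A simple genealogical structure of strongly balanced allelic lines and trans-species evolution of polymorphism, *Proc. Natl. Acad. Sci. USA* 87 (1990), 2419–2423.
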